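# A Short Stability Proof for Sequential Distributed MPC for Self-Organized Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Köhler, Müller, and Allgöwer for sequential distributed model predictive control (MPC) with artificial references. The setting is theirs: decoupled nonlinear agents with compact constraints, standard assumptions from MPC for tracking, and a convex, continuously differentiable cost for cooperation. The proof consists of a telescoping sum and a passage to the limit in each agent's optimality inequality. It does not need their assumption of Lipschitz gradients. For every initialization, it gives uniform convergence to the cooperation set from all feasible states, and asymptotic stability for the pair of plant state and artificial reference. Stability for the plant state alone follows if the agents' initial guesses about their neighbors are consistent. A two-agent example shows that this last property is false for arbitrary guesses, so the original statement needs such a qualification.

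## I. Introduction

In many multiagent tasks, such as consensus or formation control, the goal is a relation between the agents' outputs, and the agents are free to decide where they realize it. Distributed MPC is suited to such tasks because it handles nonlinear dynamics and constraints locally.

A sequential distributed MPC scheme that stabilizes a set is developed in [1]. MPC for tracking [2], [3] makes the tracked equilibrium a decision variable, and such artificial references are used in [4] for consensus of linear agents. Köhler, Müller, and Allgöwer [5] extend this approach to nonlinear agents and general convex tasks. Their main result [5, Theorem 2] is asymptotic stability of the cooperation set when each agent optimizes once per time step, in turn. An extension to periodic tasks is given in [6]. The later analyses in [7] and [8] concern schemes that solve a joint problem for all agents at each time step, so they do not cover the sequential scheme.

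The proof in [5] is the only proof of this theorem known to us. It builds a candidate reference from a projected gradient step and divides the agents into two groups according to their tracking errors. It then tunes three constants per agent so that a Lyapunov function decreases in both groups, and ends with an accumulation point argument.

We show that the gradient step, the two groups, and the tuning can all be omitted. The usual shifted input sequence already makes the total cost nonincreasing. If the decrease stalls, the agents come to rest. An agent at rest can move its reference by a distance of order $\theta$ at a tracking cost of order $\theta^2$, so it can have no direction of first-order descent for the cost for cooperation. By convexity, the task is then solved.

The ingredients have precedents. Weighing a quadratic tracking cost against a linear gain is the classical device of MPC for tracking [2], [3]; see also [9, Lemma 4] and the quantitative form in [10, Lemma 2]. Summing the agents' inequalities along a sweep appears in [1] and [5]. Taking limits in blockwise optimality inequalities is standard for Gauss–Seidel methods [11]. Counting the controller's memory as part of the state follows the treatment of warm starts in [12]. Our contribution is to combine these ideas into a direct proof for the scheme of [5], with one assumption fewer.

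One qualification is needed. The algorithm in [5] lets each agent start from an arbitrary guess of its neighbors' references. We prove convergence in this generality. However, a wrong guess can drive the system out of the cooperation set, so Lyapunov stability in the plant state alone cannot hold for all guesses. We prove it for consistent guesses, which one exchange of messages provides. Remark 1 shows that no case covered by the argument of [5] is lost.

Sections II and III recall the system and the scheme. Section IV contains the complete proof. Section V gives the counterexample and a consequence for nonconvex costs, and Section VI concludes.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. The distance from $x$ to a set $\mathcal S$ is $|x|_{\mathcal S}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Dropping the agent index stacks vectors or maps over all agents. The vector $(s,v_{-i})$ is $v$ with its $i$-th block replaced by $s$, and $\nabla_i$ is the gradient with respect to that block.

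## II. Nonlinear multiagent system

Agent $i\in\{1,\dots,m\}$ obeys

$$
x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t)), \tag{1}
$$

where $f_i:\mathbb X_i\times\mathbb U_i\to\mathbb X_i$ and $h_i:\mathbb X_i\times\mathbb U_i\to\mathbb R^p$ are continuous, $\mathbb X_i\subseteq\mathbb R^{n_i}$, and $\mathbb U_i\subseteq\mathbb R^{q_i}$. The pair $(x_i(t),u_i(t))$ must stay in a compact set $\mathcal Z_i\subseteq\mathbb X_i\times\mathbb U_i$. The agents communicate over an undirected graph, in which $\mathcal N_i\not\ni i$ is the set of neighbors of agent $i$.

## III. Distributed MPC for cooperation

This section restates the scheme of [5]. Assumptions 1–3 and Definition 1 carry the same numbers as there.

**Assumption 1.** The set $\mathcal Z_i^{\mathrm c}\subseteq\operatorname{int}\mathcal Z_i$ is a compact set of equilibria $r=(x_r,u_r)$, $x_r=f_i(x_r,u_r)$. The set $\mathcal Y_i\subseteq h_i(\mathcal Z_i^{\mathrm c})$ of admissible *cooperation outputs* is compact and convex.

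Fix a horizon $N\ge1$ and positive definite matrices $Q_i,R_i$. The stage cost is $\ell_i(\xi,\nu,r)=\|\xi-x_r\|_{Q_i}^2+\|\nu-u_r\|_{R_i}^2$. The cost of tracking $r\in\mathcal Z_i^{\mathrm c}$ from $x_i$ is

$$
W_i(x_i,r)=\min_{\nu_0,\dots,\nu_{N-1}}\ \sum_{k=0}^{N-1}\ell_i(\xi_k,\nu_k,r)+V_i^{\mathrm f}(\xi_N,r), \tag{2}
$$

subject to $\xi_0=x_i$, to $\xi_{k+1}=f_i(\xi_k,\nu_k)$ and $(\xi_k,\nu_k)\in\mathcal Z_i$ for $0\le k<N$, and to $\xi_N\in\mathcal X_i^{\mathrm f}(r)$. We set $W_i=\infty$ if (2) is infeasible.

**Assumption 2.** The terminal cost $V_i^{\mathrm f}:\mathbb X_i\times\mathcal Z_i^{\mathrm c}\to[0,\infty)$ is continuous, and the terminal sets $\mathcal X_i^{\mathrm f}(r)\subseteq\mathbb X_i$ are compact. For each $r\in\mathcal Z_i^{\mathrm c}$ and $\xi\in\mathcal X_i^{\mathrm f}(r)$, there is an input $\nu=k_i^{\mathrm f}(\xi,r)$ with

$$
(\xi,\nu)\in\mathcal Z_i,\qquad f_i(\xi,\nu)\in\mathcal X_i^{\mathrm f}(r),\qquad \ell_i(\xi,\nu,r)+V_i^{\mathrm f}(f_i(\xi,\nu),r)\le V_i^{\mathrm f}(\xi,r).
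$$

Further, there are $c_i,\epsilon_i>0$ such that, for all $r\in\mathcal Z_i^{\mathrm c}$ and $x_i\in\mathbb X_i$,

$$
\|x_i-x_r\|_{Q_i}\le\epsilon_i\quad\Longrightarrow\quad W_i(x_i,r)\le c_i\|x_i-x_r\|_{Q_i}^2. \tag{3}
$$

As in the proofs of [5], the constants $c_i$ and $\epsilon_i$ do not depend on $r$.

**Assumption 3.** Each $s\in\mathcal Y_i$ is the output of a unique equilibrium $r_i(s)=(g_i(s),g_{u,i}(s))\in\mathcal Z_i^{\mathrm c}$. The maps $g_i$ and $g_{u,i}$ are locally Lipschitz and injective.

Since $\mathcal Y_i$ is compact, $g_i$ is Lipschitz and has a continuous inverse on its image. We write $W_i(x_i,s)$ for $W_i(x_i,r_i(s))$ and put $\mathcal Y=\prod_i\mathcal Y_i$.

**Definition 1.** The task is given by a nonempty, compact, convex *output cooperation set* $\mathcal Y^{\mathrm c}\subseteq\mathcal Y$. A *cost for cooperation* is a convex, continuously differentiable function $V^{\mathrm c}:\mathcal Y\to[0,\infty)$ that satisfies

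$$
\underline\alpha(|v|_{\mathcal Y^{\mathrm c}})\le V^{\mathrm c}(v)\le\overline\alpha(|v|_{\mathcal Y^{\mathrm c}}) \tag{4}
$$

for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and has the form

$$
V^{\mathrm c}(v)=\sum_{i=1}^m\sum_{j\in\mathcal N_i}V_{ij}^{\mathrm c}(v_i,v_j). \tag{5}
$$

Such a set and cost are fixed from now on. The *state cooperation set* is $\mathcal Y_x^{\mathrm c}=g(\mathcal Y^{\mathrm c})$.

Given values $\bar v_j$ for its neighbors, agent $i$ optimizes over its input sequence and its cooperation output. After minimization over the inputs, its problem reads

$$
\min_{s\in\mathcal Y_i}\ W_i(x_i(t),s)+\sum_{j\in\mathcal N_i}\big(V_{ij}^{\mathrm c}(s,\bar v_j)+V_{ji}^{\mathrm c}(\bar v_j,s)\big). \tag{6}
$$

As in [5], a minimizer is taken to exist whenever the problem is feasible, and any minimizer may be selected. We denote it by $v_i(t)$; it is called $y^*_{\mathrm c,i}(t)$ in [5].

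**Algorithm 1** ([5]).

1. At $t=0$, each agent $i$ solves (6) with arbitrary guesses $\bar v_j=\bar v_{ij}$, $j\in\mathcal N_i$.
2. At each $t\ge1$, the agents solve (6) in the order $i=1,\dots,m$, with $\bar v_j=v_j(t)$ for $j<i$ and $\bar v_j=v_j(t-1)$ for $j>i$.
3. At each $t\ge0$, agent $i$ applies the first input $u_i(t)$ of a sequence attaining $W_i(x_i(t),v_i(t))$.

Let $\mathcal X_N$ be the set of states at which (6) is feasible for all agents. It does not depend on the guesses. By (3), it is a neighborhood of $\mathcal Y_x^{\mathrm c}$ in $\prod_i\mathbb X_i$.

**Definition 2.** A rule for choosing the guesses is *consistent* if $\bar v_{ij}\in\mathcal Y_j$ and $x_j(0)-g_j(\bar v_{ij})\to0$ as $|x(0)|_{\mathcal Y_x^{\mathrm c}}\to0$, for all $i$ and $j\in\mathcal N_i$.

A consistent rule always exists. Agent $j$ announces a minimizer of $\|x_j(0)-g_j(s)\|$ over $s\in\mathcal Y_j$, and its neighbors use it as their guess. The minimum is at most $|x(0)|_{\mathcal Y_x^{\mathrm c}}$.

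## IV. Analysis of the closed-loop system

A *trajectory* is any run of (1) under Algorithm 1 with $x(0)\in\mathcal X_N$. Since the controller remembers the cooperation outputs, we work with the pair $(x,v)$. Define

$$
V(x,v)=\sum_{i=1}^mW_i(x_i,v_i)+V^{\mathrm c}(v),\qquad \mathcal A=\{(g(a),a)\mid a\in\mathcal Y^{\mathrm c}\}.
$$

Along a trajectory, write

$$
V_t=V(x(t),v(t)),\qquad L_t=\sum_{i=1}^m\ell_i\big(x_i(t),u_i(t),r_i(v_i(t))\big).
$$

The sum in (6) consists of exactly those terms of (5) that involve block $i$. Hence, if the values used by agent $i$ are blocks of a vector $\bar v\in\mathcal Y$, optimality means that

$$
W_i(x_i(t),v_i(t))+V^{\mathrm c}(v_i(t),\bar v_{-i})\le W_i(x_i(t),s)+V^{\mathrm c}(s,\bar v_{-i})\quad\text{for all }s\in\mathcal Y_i. \tag{7}
$$

At time $t+1$, agent $i$ satisfies (7) with $\bar v=z^i$, where

$$
z^i=\big(v_1(t+1),\dots,v_i(t+1),v_{i+1}(t),\dots,v_m(t)\big).
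$$

In particular, $z^0=v(t)$ and $z^m=v(t+1)$. We begin with the standard shift argument of MPC [13].

**Theorem 1.** *Let Assumptions 1–3 hold and let $x(0)\in\mathcal X_N$. Then, for all $t\ge0$, the problems in Algorithm 1 are feasible, the constraints are satisfied, and*

$$
V_{t+1}\le V_t-L_t. \tag{8}
$$

*Proof.* Suppose that the problems are feasible at time $t$. Delete the first input of agent $i$'s optimal sequence and append the terminal input $k_i^{\mathrm f}$. By Assumption 2, the new sequence is feasible from $x_i(t+1)$ for the same reference, and

$$
W_i(x_i(t+1),v_i(t))\le W_i(x_i(t),v_i(t))-\ell_i\big(x_i(t),u_i(t),r_i(v_i(t))\big).
$$

Feasibility and constraint satisfaction follow by induction. Next, (7) at time $t+1$ with $s=v_i(t)$ gives

$$
W_i(x_i(t+1),v_i(t+1))+V^{\mathrm c}(z^i)\le W_i(x_i(t+1),v_i(t))+V^{\mathrm c}(z^{i-1}).
$$

Add both inequalities and sum over $i$. The terms $V^{\mathrm c}(z^i)$ telescope, which leaves (8). ∎

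The function $V$ measures the distance to $\mathcal A$ in the following sense.

**Lemma 1.** *Let Assumptions 1–3 hold. Along any sequence of pairs $(x,v)$, we have $V(x,v)\to0$ if and only if $|(x,v)|_{\mathcal A}\to0$.*

*Proof.* The first stage cost in (2) gives $W_i(x_i,v_i)\ge\|x_i-g_i(v_i)\|_{Q_i}^2$. Together with (3), this shows

$$
W_i(x_i,v_i)\to0\quad\Longleftrightarrow\quad x_i-g_i(v_i)\to0. \tag{9}
$$

By (4) and (9), $V(x,v)\to0$ if and only if $x-g(v)\to0$ and $|v|_{\mathcal Y^{\mathrm c}}\to0$. Since $g$ is Lipschitz, this is equivalent to $|(x,v)|_{\mathcal A}\to0$. ∎

The central step is that the decrease in (8) cannot stall at a positive level.

**Lemma 2.** *Let Assumptions 1–3 hold. For every $\eta>0$ there is $\delta>0$ such that, on every trajectory and for every $t\ge0$, $V_t\ge\eta$ implies $V_{t+2}\le V_t-\delta$.*

*Proof.* Otherwise, there is a sequence of trajectories and times along which $V_t\ge\eta$ and $V_t-V_{t+2}\to0$. Limits are taken along this sequence, whose index we suppress. By compactness, we may assume that $v(t)\to a\in\mathcal Y$.

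*The agents come to rest.* By (8), $L_t\to0$ and $L_{t+1}\to0$. The first limit says that $(x_i(t),u_i(t))$ tends to the equilibrium $r_i(a_i)$, so $x(t+1)\to g(a)$ by continuity of $f$. The second limit then gives $g(v(t+1))\to g(a)$, and thus $v(t+1)\to a$. Consequently, $z^i\to a$ for every $i$.

*The rest point is stationary.* Fix $i$ and $b\in\mathcal Y$. Let $s=a_i+\theta(b_i-a_i)\in\mathcal Y_i$, with $\theta\in(0,1]$ fixed and so small that $\|g_i(a_i)-g_i(s)\|_{Q_i}<\epsilon_i$. Then (3) eventually applies to $W_i(x_i(t+1),s)$. Insert this bound on the right of (7) at time $t+1$, drop the nonnegative term $W_i$ on the left, and pass to the limit:

$$
V^{\mathrm c}(a)\le V^{\mathrm c}(s,a_{-i})+c_i\|g_i(a_i)-g_i(s)\|_{Q_i}^2. \tag{10}
$$

The last term is $O(\theta^2)$ because $g_i$ is Lipschitz. Subtracting $V^{\mathrm c}(a)$, dividing by $\theta$, and letting $\theta\downarrow0$ gives $\nabla_iV^{\mathrm c}(a)^\top(b_i-a_i)\ge0$. Summing over $i$ yields

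$$
\nabla V^{\mathrm c}(a)^\top(b-a)\ge0\qquad\text{for all }b\in\mathcal Y. \tag{11}
$$

*The rest point solves the task.* Choose $b\in\mathcal Y^{\mathrm c}$. Convexity and (11) give $V^{\mathrm c}(a)\le V^{\mathrm c}(b)=0$, so $a\in\mathcal Y^{\mathrm c}$ by (4). Hence $(x(t),v(t))\to(g(a),a)\in\mathcal A$. Lemma 1 gives $V_t\to0$, which contradicts $V_t\ge\eta$. ∎

As usual, a set $\mathcal S$ is *stable* for a closed-loop signal $\zeta(t)$ if, over all trajectories considered, $\sup_t|\zeta(t)|_{\mathcal S}\to0$ as $|\zeta(0)|_{\mathcal S}\to0$. It is *asymptotically stable with region of attraction $\mathcal X_N$* if, in addition, $|\zeta(t)|_{\mathcal S}\to0$ whenever $x(0)\in\mathcal X_N$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\mathcal Y^{\mathrm c}$ and $V^{\mathrm c}$ be as in Definition 1, and apply Algorithm 1.*

1. *For arbitrary guesses, $\mathcal A$ is asymptotically stable for $(x(t),v(t))$ with region of attraction $\mathcal X_N$. Moreover, $|x(t)|_{\mathcal Y_x^{\mathrm c}}\to0$ and $|y(t)|_{\mathcal Y^{\mathrm c}}\to0$, uniformly in $x(0)\in\mathcal X_N$ and in the guesses.*
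2. *For any consistent rule of guesses, $\mathcal Y_x^{\mathrm c}$ is asymptotically stable for $x(t)$ with region of attraction $\mathcal X_N$.*

*Proof of 1).* Stability of $\mathcal A$ follows from $V_t\le V_0$ and Lemma 1.

In (2), the pairs $(\xi_k,\nu_k)$, the terminal state, and the reference lie in the compact sets $\mathcal Z_i$, $f_i(\mathcal Z_i)$, and $\mathcal Z_i^{\mathrm c}$. Since $\mathcal Y$ is also compact and all costs are continuous, one constant $\bar V$ bounds $V_0$ on all trajectories. Given $\eta>0$, Lemma 2 and (8) show that $V_t<\eta$ for all $t\ge2\lceil\bar V/\delta\rceil$. Thus $V_t\to0$ uniformly.

By Lemma 1, $|(x(t),v(t))|_{\mathcal A}\to0$ uniformly. This distance bounds both $|x(t)|_{\mathcal Y_x^{\mathrm c}}$ and $|v(t)|_{\mathcal Y^{\mathrm c}}$. Finally, $L_t\le V_t$ gives $(x_i(t),u_i(t))-r_i(v_i(t))\to0$ uniformly. Since $h_i$ is uniformly continuous on $\mathcal Z_i$, also $y(t)-v(t)\to0$ uniformly.

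*Proof of 2).* By 1), it suffices to show that $|x(0)|_{\mathcal Y_x^{\mathrm c}}\to0$ implies $|(x(0),v(0))|_{\mathcal A}\to0$. By compactness of $\mathcal Y^{\mathrm c}$, we need only consider sequences with $x(0)\to g(a)$ for some $a\in\mathcal Y^{\mathrm c}$.

Consistency gives $g_j(\bar v_{ij})\to g_j(a_j)$, so $\bar v_{ij}\to a_j$. Complete the guesses of agent $i$ with the remaining blocks of $a$ to a vector $\bar v\in\mathcal Y$. Then $\bar v\to a$, and (7) with $s=a_i$ and (9) yield

$$
W_i(x_i(0),v_i(0))\le W_i(x_i(0),a_i)+V^{\mathrm c}(\bar v)\to V^{\mathrm c}(a)=0 .
$$

By (9) again, $g_i(v_i(0))\to g_i(a_i)$ for every $i$. Hence $(x(0),v(0))\to(g(a),a)\in\mathcal A$. ∎

**Remark 1.** In [5], stability of $\mathcal Y_x^{\mathrm c}$ is derived from [5, Lemma 3], which at $t=0$ asserts $V_0\le\alpha(|x(0)|_{\mathcal Y_x^{\mathrm c}})$ for some $\alpha\in\mathcal K_\infty$. Section V-A shows that this bound depends on the initialization. For every initialization that satisfies it, consistent or not, Lemma 1 and part 1) of Theorem 2 immediately give asymptotic stability of $\mathcal Y_x^{\mathrm c}$. The proof above therefore covers every case that the argument of [5] covers. The Lipschitz condition on the gradient, [5, Assumption 4], has not been used.

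## V. Consensus and formation control

### A. Consensus

This example shows that part 2) of Theorem 2 fails for arbitrary guesses. Take two neighboring scalar agents with

$$
x_i(t+1)=u_i(t),\qquad y_i=x_i,\qquad \mathbb X_i=\mathbb U_i=\mathbb R,\qquad \mathcal Z_i=[-2,2]^2 .
$$

Let $\mathcal Y_i=[-1,1]$, $r_i(s)=(s,s)$, and $\mathcal Z_i^{\mathrm c}=r_i(\mathcal Y_i)$. Choose $N=Q_i=R_i=1$, with terminal set $\{s\}$, terminal input $s$, and zero terminal cost. Then $W_i(x_i,s)=(x_i-s)^2$ for $|x_i|\le2$, so Assumptions 1–3 hold with $c_i=\epsilon_i=1$.

Let $\mathcal Y^{\mathrm c}=\mathcal Y_x^{\mathrm c}$ be the diagonal of $[-1,1]^2$, and let $V_{ij}^{\mathrm c}(v_i,v_j)=\frac12(v_i-v_j)^2$. The cost $V^{\mathrm c}(v)=(v_1-v_2)^2=2|v|_{\mathcal Y^{\mathrm c}}^2$ satisfies Definition 1 and has a Lipschitz gradient. Thus all hypotheses of [5, Theorem 2] hold.

Problem (6) has the solution $v_i=(x_i+\bar v_j)/2$ whenever this value lies in $[-1,1]$. Start at $x(0)=(0,0)\in\mathcal Y_x^{\mathrm c}$ with the guesses $\bar v_{12}=1$ and $\bar v_{21}=-1$. Then

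$$
x(1)=v(0)=\big(\tfrac12,-\tfrac12\big)\notin\mathcal Y_x^{\mathrm c}.
$$

The set $\mathcal Y_x^{\mathrm c}$ is not invariant, and hence not stable, under this initialization. Also, $V_0=3/2$ although $|x(0)|_{\mathcal Y_x^{\mathrm c}}=0$. The proof of [5, Lemma 3] compares $V_0$ with a joint candidate for all agents, but the agents do not minimize $V$ jointly.

### B. Formation control

Costs that prescribe distances between agents, such as the one simulated in [5, Section V-B], are not convex. The argument of Section IV still describes the limit points.

**Corollary 1.** *Let Assumptions 1–3 hold. Instead of Definition 1, suppose only that $V^{\mathrm c}:\mathcal Y\to[0,\infty)$ is continuously differentiable and of the form (5). Then, on every trajectory, $x(t)-g(v(t))\to0$, and every accumulation point $a$ of $v(t)$ satisfies (11).*

*Proof.* The proof of Theorem 1 uses neither convexity of $V^{\mathrm c}$ nor (4). Hence $V_t$ converges, so $L_t\to0$ and $V_t-V_{t+2}\to0$. The first limit gives $x(t)-g(v(t))\to0$. By the second, the first two steps in the proof of Lemma 2 apply along any subsequence with $v(t)\to a$, and they give (11). ∎

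A stationary point need not be the desired formation, so the corollary does not assert that the task is solved.

## VI. Conclusion

For a convex, continuously differentiable cost for cooperation and under Assumptions 1–3, the stability theorem of [5] follows from the shifted input sequence and the optimality inequality (7). Convergence is uniform and holds for every initialization, as does stability for the pair of state and cooperation output. Stability in the plant state alone holds for consistent initial guesses and can fail for others. The proof uses compactness and does not provide an explicit rate of convergence.

## References

[1] M. A. Müller, M. Reble, and F. Allgöwer, "Cooperative control of dynamically decoupled systems via distributed model predictive control," *Int. J. Robust Nonlinear Control*, 22(12):1376–1397, 2012.

[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, 44(9):2382–2387, 2008.

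[3] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Autom. Control*, 63(11):3735–3750, 2018.

[4] M. Hirche, P. N. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for consensus of constrained heterogeneous linear systems," in *Proc. 59th IEEE Conf. Decision Control*, pp. 1248–1253, 2020.

[5] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed MPC for self-organized cooperation of multiagent systems," *IEEE Trans. Autom. Control*, 2024. Statement numbers refer to the extended version, arXiv:2210.10128.

[6] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for periodic cooperation of multi-agent systems," *IFAC-PapersOnLine*, 56(2):3158–3163, 2023.

[7] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for dynamic cooperation of multi-agent systems," arXiv:2504.00225, 2025.

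[8] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[9] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Model predictive control for setpoint tracking," arXiv:2403.02973, 2024.

[10] M. Köhler, L. Krügel, L. Grüne, M. A. Müller, and F. Allgöwer, "Transient performance of MPC for tracking," arXiv:2303.10006, 2023.

[11] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, 26:127–136, 2000.

[12] D. A. Allan, C. N. Bates, M. J. Risbeck, and J. B. Rawlings, "On the inherent robustness of optimal and suboptimal nonlinear MPC," *Syst. Control Lett.*, 106:68–78, 2017.

[13] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed., Nob Hill Publishing, 2020.
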